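# A Deterministic Schedule for Complex Constrained Consensus with the Randomized Rate in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—In complex constrained consensus, each of $m$ agents averages the states of its neighbors and projects the result onto one of at most $k$ closed convex sets in $\mathbb R^n$, chosen by a deterministic schedule. This paper asks how much speed is lost by fixing the schedule before the sets are known. Suppose that the sets have a common point and a mean-square regularity constant $\lambda$, that the neighbor graphs are repeatedly jointly strongly connected, and that $m$, $n$ and the connectivity period are fixed. The periodic schedule may need on the order of $k^2\lambda^{-1}\log(1/\varepsilon)$ steps to reduce the error by a factor $\varepsilon$. A probabilistic construction gives schedules, depending only on the numbers of sets, which need $O(k\log^2(e/\lambda)+\lambda^{-1}\log(e/\varepsilon))$ steps for all such sets and graphs. The second term is the cost of random selection. For $n\ge2$ and small $\lambda$ and $\varepsilon$, every deterministic schedule needs on the order of $k\log(1/\lambda)+\lambda^{-1}\log(1/\varepsilon)$ steps in the worst case. The constant in the upper bound must depend on $n$.

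## I. INTRODUCTION

Projected averaging allows a network of agents to agree on a point which satisfies all of their private convex constraints [2], and it does so at a linear rate when the constraints are regular [3]. If a constraint is an intersection of many simple components, an agent may be able to use only one component per step. In [4] that component is drawn at random. The work of [1] replaces the random draws by a sequence specified in advance. It states convergence for every sequence which visits each component with bounded gaps, suggests the periodic one, and leaves rates open.

This leaves a design question. *Can one deterministic sequence, chosen without seeing the constraints or the network, be as fast as random selection on every problem?*

For a single sequence of projections, independent uniform selection reduces the expected squared distance to the intersection by a factor $1-\lambda$ per step, where $\lambda$ is a mean-square regularity constant [5], [6]. The number $k$ of components plays no further role. Periodic selection can be slower by a factor of order $k^2$, as shown for linear equations in [7] and by a planar example in [8]. The authors of [7] also ask whether the gap between deterministic and randomized coordinate descent is fundamental.

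Better orderings are known when they may depend on the problem. In [8] a good cyclic order is obtained for each linear system, although in fixed dimension the resulting bound is still of order $k^2/\lambda$. In [9] a good sequence of projections is selected from the random ones, again for a given system. Analyses of random reshuffling such as [10] fix the problem before the permutations are drawn. We are not aware of an earlier result in which one ordering attains the randomized rate on all problems of a given dimension.

The main contribution of this paper is such a result, for arbitrary convex components and switching directed graphs. For fixed dimension and network parameters, and up to constant factors, determinism costs only an additive $\log^2(e/\lambda)$ passes through the components. At least $\log(1/\lambda)$ passes are necessary, even in the plane. The difficulty is that the sets and graphs may be tailored to the entire schedule, so the next component is in no sense independent of the current state. We show instead that the trajectory cannot move often enough to avoid the violated components.

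### A. Preliminaries

Let $[m]=\{1,\dots,m\}$. An *interval* is a set of consecutive integers, and $\log$ is the natural logarithm. A prime denotes transposition, and $\mathcal B$ is the closed Euclidean unit ball. The distance from $x$ to a set $\mathcal Y$ is $d(x,\mathcal Y)$. If $\mathcal Y$ is closed and convex and $z\in\mathcal Y$, the projection $P=P_{\mathcal Y}[x]$ satisfies
$$(x-P)'(z-P)\le0,\qquad \|P-z\|^2\le\|x-z\|^2-\|x-P\|^2. \tag{1}$$

All graphs are directed, have vertex set $[m]$, and have all self-arcs. A sequence of graphs is *repeatedly jointly strongly connected with period $l$* if, for each integer $b\ge0$, the composition of the graphs numbered $bl+1,\dots,bl+l$ is strongly connected.

### B. Organization

Section II describes the algorithm and the cost of the periodic schedule. Section III presents the fast schedules, and Section IV gives lower bounds. All proofs are in Section V.

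## II. COMPLEX CONSTRAINED CONSENSUS

There are $m>1$ agents. Agent $i$ holds closed convex components $\mathcal C_{i1},\dots,\mathcal C_{ik_i}\subset\mathbb R^n$. The intersection $\mathcal C$ of all components of all agents is assumed nonempty, and $k=\max_i k_i$. Let $\mathcal N_i(t)$ be the set of neighbors of agent $i$ at time $t$, including $i$. The algorithm of [1] is
$$v_i(t)=\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}x_j(t),\qquad x_i(t+1)=P_{\mathcal C_{ih_i(t)}}[v_i(t)],\qquad t\ge1. \tag{2}$$
We call the sequence $h_i(t)\in[k_i]$ the *schedule* of agent $i$.

Disagreement and infeasibility are measured together by
$$\rho(t)=\min_{z\in\mathcal C}\max_i\|x_i(t)-z\|,\qquad \tau(\varepsilon)=\inf\{t:\rho(t)\le\varepsilon\rho(1)\},$$
where we assume $\rho(1)>0$. By (1), $\max_i\|x_i(t)-z\|$ is nonincreasing for every $z\in\mathcal C$. Hence $\rho$ is nonincreasing. If it tends to zero, then all states converge to one point $x_{ss}\in\mathcal C$, and $\|x_i(t)-x_{ss}\|\le2\rho(t)$.

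**Assumption 1:** The sequence of neighbor graphs is repeatedly jointly strongly connected with period $l$.

**Assumption 2:** There is a $\lambda\in(0,1]$ such that, whenever $\|x-x_1(1)\|\le6\rho(1)$,
$$\frac1m\sum_{i=1}^m\frac1{k_i}\sum_{j=1}^{k_i}d(x,\mathcal C_{ij})^2\ge\lambda\,d(x,\mathcal C)^2 .$$

Conditions of this type underlie the analysis of random projections [4], [6]. Assumption 2 holds for some $\lambda$ if the components are polyhedral or if $\mathcal C$ has an interior point.

The following variant of the planar example in [8] records the cost of the periodic schedule.

**Proposition 1:** Let $n=2$, $k_i=k\ge8$ and $\lambda\le1/8$, and let $h_i(t)\equiv t\pmod k$ for all $i$. There are components and initial states satisfying Assumption 2 for which $\tau(\varepsilon)\ge k^2\log(1/\varepsilon)/(200\lambda)$ for all $\varepsilon\in(0,1)$.

## III. WELL-MIXED SCHEDULES

The schedules below still pass through all components in consecutive sweeps, but the order changes from one sweep to the next. Roughly speaking, every group of components must receive its share of every set of times which consists of few intervals.

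For $S\subset[k_i]$ and a finite set of times $U$, let $Z(S,U)$ be the number of $t\in U$ with $h_i(t)\in S$.

**Definition 1:** The schedule $h_i$ is *well mixed* if the following conditions hold.

(a) For every integer $b\ge0$, the sweep $h_i(bk_i+1),\dots,h_i(bk_i+k_i)$ is a permutation of $[k_i]$.

(b) Let $S\subset[k_i]$ be nonempty and put $\alpha=|S|/k_i$. For all integers $T,r\ge1$, every interval $I\subset[T]$, and every union $U\subset I$ of at most $r$ intervals,
$$\alpha|U|\le16\Big(Z(S,U)+r+\sqrt{r\alpha|I|}+|S|\log\frac e\alpha+|S|\log\Big(2+\frac T{k_i}\Big)\Big). \tag{3}$$

By (a), a well-mixed schedule is repetitively complete in the sense of [1], with period $2k_i-1$.

**Proposition 2:** Well-mixed schedules exist for every $k_i$. In fact, a concatenation of independent uniform permutations is well mixed with probability at least $1/2$.

Once such a sequence has been fixed, it serves for all problems.

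**Theorem 1:** Suppose that each $h_i$ is well mixed and that Assumptions 1 and 2 hold. There is a constant $c$, depending only on $m$, $n$ and $l$, such that every trajectory of (2) satisfies
$$\tau(\varepsilon)\le c\Big(k\log^2\frac e\lambda+\frac1\lambda\log\frac e\varepsilon\Big),\qquad 0<\varepsilon<1 .$$

Thus the states converge to a common point of $\mathcal C$ at a linear rate $e^{-\lambda t/c}$ whose exponent does not involve $k$. The agents need not know $\lambda$, $\varepsilon$, $n$ or the graphs. Their schedules may be identical or unrelated. The constant given by the proof is large, being at least exponential in $n$ and in $ml$.

## IV. LIMITS OF DETERMINISTIC SCHEDULES

The next theorem shows that Theorem 1 is optimal up to one logarithm in its first term.

**Theorem 2:** Let $n\ge2$, $k_i=k$ for all $i$, $\lambda\le2^{-18}/m$ and $\varepsilon\le1/2$, and let all neighbor graphs be complete. For any schedules $h_1,\dots,h_m$, there are components and initial states satisfying Assumption 2 for which
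$$\tau(\varepsilon)\ge c'\Big(k\log\frac1\lambda+\frac1\lambda\log\frac1\varepsilon\Big),$$
where $c'>0$ depends only on $m$. The bound with the second term alone also holds for random or adaptive selection.

The restriction to fixed dimension is necessary as well.

**Proposition 3:** Suppose that $k_i=k$ for all $i$ and that all agents use the same schedule, which is arbitrary. There are components and initial states satisfying Assumption 2 with $\lambda=1/4$ for which
$$\tau(1/2)>\Big\lfloor\frac k4\Big\rfloor\min\Big\{n-1,\Big\lfloor\frac{k}{11(1+\log k)}\Big\rfloor\Big\}.$$

In particular, the constant in Theorem 1 must grow at least linearly with $n$.

## V. ANALYSIS

Throughout this section, $X\lesssim Y$ means that $X/Y$ is bounded above by a constant depending only on $m$, $n$ and $l$.

### A. Existence of Well-Mixed Schedules

**Proof of Proposition 2:** In this proof write $k$ for $k_i$. Given a nonempty $S\subset[k]$, cut the time axis into consecutive slots of length $g=\lceil1/\alpha\rceil$, so that $1\le\alpha g\le2$.

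A *code* consists of $S$, an integer $r\ge1$, and nonnegative integers $z_1,\dots,z_{2r}$. It describes the set of times $V$ obtained by skipping $z_1$ slots, taking $z_2$ slots, skipping $z_3$ slots, and so on. Define the cost $H$ of a code by
$$e^{-H}=2^{-1-|S|-r}\binom{k}{|S|}^{-1}\prod_{\mu=1}^{2r}\frac1{(z_\mu+1)(z_\mu+2)} .$$
The sum of $e^{-H}$ over all codes is at most $1/2$.

Within each sweep, the values of the schedule on $V$ form a sample without replacement. By Theorem 4 in [13], the expectation of a continuous convex function of the sum of such a sample is at most its value for sampling with replacement. The sweeps are independent, so
$$\mathrm E\,e^{-Z(S,V)}\le(1-\alpha+\alpha/e)^{|V|}\le e^{-\alpha|V|/2}.$$
By Markov's inequality and a union bound, with probability at least $1/2$ every code satisfies
$$\alpha|V|\le2Z(S,V)+2H.$$

Suppose that this event occurs, and let $T,r,I,U$ be as in Definition 1. Let $V$ be the union of the slots contained in $U$. Then $\alpha|U|\le\alpha|V|+4r$, which proves (3) if $V$ is empty. Otherwise $V$ has a code, padded with zeros, in which $z_1\le\alpha T$ and $z_2+\dots+z_{2r}\le\alpha|I|$. We use
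$$\binom{k}{|S|}\le(e/\alpha)^{|S|},\qquad 2+\alpha T\le(2+T/k)^{|S|},\qquad \log(2+z)\le1+\sqrt z .$$
Together with the Cauchy–Schwarz inequality, these give
$$H\le6r+3\sqrt{r\alpha|I|}+2|S|\log(e/\alpha)+2|S|\log(2+T/k).$$
Since $Z(S,V)\le Z(S,U)$, inequality (3) follows. ■

### B. Absolute Probability Sequence

We reduce the network to one weighted average, using the Lyapunov function of [1], [3], [11]. Let $A(t)$ be the stochastic matrix of the averaging step in (2). By [14], every sequence of stochastic matrices has an absolute probability sequence, that is, stochastic vectors $\pi(t)$ with $\pi'(t)=\pi'(t+1)A(t)$. Set
$$q_i(t)=v_i(t)-x_i(t+1),\qquad y(t)=\sum_i\pi_i(t)x_i(t),\qquad g(t)=y(t)-y(t+1),$$
$$\Delta(t)=\max_{i,j}\|x_i(t)-x_j(t)\|,\qquad b(t)=\Delta(t)+\max_i\|q_i(t)\| .$$

**Lemma 1:** Suppose that Assumption 1 holds. For $z\in\mathcal C$ and $t_0\ge1$,
$$\sum_{t\ge t_0}b(t)^2\lesssim\max_i\|x_i(t_0)-z\|^2. \tag{4}$$
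Moreover, $\|g(t)\|\le b(t)$ and $\rho(t)\le d(y(t),\mathcal C)+b(t)$. For all $i\in[m]$ and $u\in\mathbb R^n$,
$$d(y(t),\mathcal C_{ih_i(t)})\le b(t),\qquad g(t)'(u-y(t))\le b(t)\Big(b(t)+\max_j d(u,\mathcal C_{jh_j(t)})\Big). \tag{5}$$

**Proof:** Any $ml$ consecutive times contain $m-1$ full connectivity periods. Each period enlarges the set of vertices reached from a given vertex, until that set is $[m]$. Hence a product of $ml$ consecutive matrices $A(t)$ has all entries at least $\delta=m^{-ml}$. It follows that $\pi_i(t)\ge\delta$, and that such a product shrinks the diameter of the states by a factor $1-\delta$.

By (1) and convexity,
$$\|x_i(t+1)-z\|^2\le\sum_j[A(t)]_{ij}\|x_j(t)-z\|^2-\|q_i(t)\|^2 .$$
Multiplying by $\pi_i(t+1)$ and summing over $i$ and $t$ gives
$$\delta\sum_{t\ge t_0}\max_i\|q_i(t)\|^2\le\max_i\|x_i(t_0)-z\|^2.$$
With $\kappa(t)=(1-\delta)^{\lfloor t/(ml)\rfloor}$, unrolling (2) gives
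$$\Delta(t)\le\kappa(t-t_0)\Delta(t_0)+2\sum_{t_0\le t_1<t}\kappa(t-t_1-1)\max_i\|q_i(t_1)\| .$$
Since $\kappa$ is summable, Young's convolution inequality proves (4).

Next, $g(t)=\sum_i\pi_i(t+1)q_i(t)$. Both $y(t)$ and $v_i(t)$ lie in the convex hull of the states, so $\|y(t)-x_i(t)\|$ and $\|y(t)-x_i(t+1)\|$ are at most $b(t)$. These facts give all the remaining claims except the second inequality in (5). For that inequality, let $\hat u$ be the projection of $u$ onto $\mathcal C_{ih_i(t)}$. By (1), $q_i(t)'(\hat u-x_i(t+1))\le0$, and therefore
$$q_i(t)'(u-y(t))\le\|q_i(t)\|\big(\|u-\hat u\|+b(t)\big).$$
Now average with the weights $\pi_i(t+1)$. ■

### C. Scales and Levels

Until the end of the proof of Theorem 1, assume its hypotheses and fix a time $T$ with $\rho(T)>\varepsilon\rho(1)$. Our aim is to bound $T$. Put $L=\log(e/\lambda)$.

Translate coordinates so that the minimum defining $\rho(T)$ is attained at $0\in\mathcal C$. The quantity $\bar\rho(t)=\max_i\|x_i(t)\|$ is nonincreasing. For $t\le T$, a minimizer $z$ in the definition of $\rho(t)$ is within $\rho(t)$ of every $x_i(T)$. Thus $\|z\|\le2\rho(t)$, and
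$$\rho(t)\le\bar\rho(t)\le3\rho(t).$$
In particular, Assumption 2 applies on $\bar\rho(1)\mathcal B$.

Let $s(t)$ be the smallest of the numbers $\bar\rho(1),\bar\rho(1)/2,\bar\rho(1)/4,\dots$ which is at least $\bar\rho(t)$. An *epoch* is a maximal interval in $[T]$ on which $s(t)$ is constant. The number $J$ of epochs is at most $1+\log_2(3/\varepsilon)$. Define
$$p(t)=y(t)/s(t)\in\mathcal B,\qquad \gamma(t)=g(t)/s(t),\qquad \beta(t)=b(t)/s(t).$$
By (4),
$$\sum_{t\in E}\beta(t)^2\lesssim1\quad\text{for every epoch }E. \tag{6}$$
Call $t$ *good* if $\beta(t)\le1/12$. The number of other times is $\lesssim J$. Since $\rho(t)>s(t)/6$, Lemma 1 shows that
$$d(p(t),\mathcal C/s(t))>1/12\quad\text{for good }t. \tag{7}$$

For $s>0$, let $d^s_{ij}(u)=d(u,\mathcal C_{ij}/s)$. This function is convex, $1$-Lipschitz and zero at the origin. It is nondecreasing in $s$ because $0\in\mathcal C_{ij}$. For an array $\psi=(\psi_{ij})$, write
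$$\|\psi\|_*^2=\frac1m\sum_i\frac1{k_i}\sum_j\psi_{ij}^2 ,$$
and consider the compact convex sets
$$\mathcal D(\sigma,s)=\{u\in\mathcal B:\|d^s(u)\|_*\le\sigma\}.$$
These sets grow as $s$ decreases, contain $\min\{\sigma,1\}\mathcal B$, and satisfy $\mathcal D(R\sigma,s)\subset R\,\mathcal D(\sigma,s)$ for $R\ge1$.

For such a set $\mathcal K$, let $\nu(\mathcal K)$ be the maximum of $|\det(u_1,\dots,u_n)|$ over $u_1,\dots,u_n\in\mathcal K$. Fix a maximizing tuple and call it the *basis of $\mathcal K$*. This is Auerbach's classical choice. By Cramer's rule, if $\mathcal K\subset\tilde{\mathcal K}$ and $\nu(\tilde{\mathcal K})\le R\,\nu(\mathcal K)$, then all points of $\tilde{\mathcal K}$ have coordinates in $[-R,R]$ in the basis of $\mathcal K$.

Set $\eta=1/50$ and $\mathcal K^+=\mathcal K+\eta(\mathcal K-\mathcal K)$. Define *levels* $a=0,1,\dots,\bar a$ by
$$R_a=2^{(6/5)^a},\qquad \sigma_a=\eta\sqrt\lambda\,(R_a/2)^5,$$
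where $\bar a$ is the first index with $\sigma_{\bar a}\ge1$. Then $\sigma_{a+1}=R_a\sigma_a$ and $\bar a\lesssim\log(1+L)$.

For each level $a$, partition $[T]$ from left to right into intervals called *stretches*. A stretch which starts at $t_1$, with $\mathcal K=\mathcal D(\sigma_a,s(t_1))$, continues as long as
$$\nu\big(\mathcal D(\sigma_a,s(t))\big)\le R_a\,\nu(\mathcal K)\quad\text{and}\quad\mathcal D(\sigma_a,s(t))\subset\mathcal K+\eta\mathcal B. \tag{8}$$
Every stretch is a union of epochs. Let $\mathcal K_a(t)$ and $\tilde{\mathcal K}_a(t)$ be the sets $\mathcal D(\sigma_a,s(\cdot))$ at the first and last times of the level-$a$ stretch containing $t$. Thus
$$\mathcal K_a(t)\subset\mathcal D(\sigma_a,s(t))\subset\tilde{\mathcal K}_a(t).$$

**Lemma 2:** The total number $M$ of stretches of all levels satisfies $M\lesssim L$. Every good time $t$ can be assigned a level $a=a(t)<\bar a$ such that $p(t)\notin\tilde{\mathcal K}_a(t)^+$ and the coordinates of $p(t)$ in the basis of $\mathcal K_a(t)$ are at most $2nR_a^4$ in absolute value.

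**Proof:** Along a level, $\nu$ is nondecreasing and lies in $[\sigma_0^n,1]$. Hence the first condition in (8) ends at most $n\log(1/\sigma_0)/\log R_a\lesssim(5/6)^aL$ stretches. Each failure of the second condition produces a point of $\mathcal B$ at distance more than $\eta$ from all points produced earlier at that level. The number of such failures is therefore $\lesssim1$. Summing over the levels gives $M\lesssim L$.

Let $t$ be good. By Assumption 2, all points of $\mathcal K_0(t)$ are within $\sigma_0/\sqrt\lambda=\eta$ of $\mathcal C/s(t)$. Also, $\tilde{\mathcal K}_0(t)^+\subset\mathcal K_0(t)+3\eta\mathcal B$. Since $4\eta<1/12$, (7) gives $p(t)\notin\tilde{\mathcal K}_0(t)^+$. On the other hand, $p(t)\in\mathcal B=\tilde{\mathcal K}_{\bar a}(t)$. Let $a<\bar a$ be the largest level with $p(t)\notin\tilde{\mathcal K}_a(t)^+$.

Then $p(t)\in\tilde{\mathcal K}_{a+1}(t)^+$. Its coordinates in the basis of $\mathcal K_{a+1}(t)$ are bounded in absolute value by $(1+2\eta)R_{a+1}\le2R_a^2$. The vectors of that basis lie in
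$$\mathcal D(\sigma_{a+1},s(t))\subset R_a\,\mathcal D(\sigma_a,s(t))\subset R_a\tilde{\mathcal K}_a(t),$$
so their coordinates in the basis of $\mathcal K_a(t)$ are bounded by $R_a^2$. The claim follows. ■

### D. Technical Results

The first lemma of this part divides the exterior of a level set into a bounded number of regions. Throughout each region, one fixed pattern of components is violated.

**Lemma 3:** Let $\mathcal K=\mathcal D(\sigma,s)$. The set $\mathcal B\setminus\mathcal K^+$ can be partitioned into at most $(204n)^n$ classes with the following property. If $\mathcal Q$ is a nonempty finite subset of one class and $\psi_{ij}=\min_{p\in\mathcal Q}d^s_{ij}(p)$, then $\|\psi\|_*\ge\sigma/4$.

**Proof:** Let $u_1,\dots,u_n$ be the basis of $\mathcal K$ and put $\bar u=(u_1+\dots+u_n)/(2n)$. By convexity, $\|d^s(\bar u)\|_*\le\sigma/2$. For $p\in\mathcal B\setminus\mathcal K^+$, let
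$$w(p)=\theta p+(1-\theta)\bar u$$
be the last point of $\mathcal K$ on the segment from $\bar u$ to $p$. The segment lies in $\mathcal B$, so $\|d^s(w(p))\|_*=\sigma$ and $0<\theta<1$. Since
$$p=w(p)+\frac{1-\theta}\theta\,(w(p)-\bar u)\notin\mathcal K^+,$$
we have $(1-\theta)/\theta>\eta$, that is, $1-\theta>1/51$.

Divide $[-1,1]^n$ into cubes of side $\zeta=1/(102n)$. Classify $p$ by the cube containing the coordinates of $w(p)$. Given $\mathcal Q$, fix $p_0\in\mathcal Q$. For every $p\in\mathcal Q$, with its own value of $\theta$,
$$w(p_0)=\theta p+\sum_{\mu=1}^n\Big(\frac{1-\theta}{2n}+e_\mu\Big)u_\mu,\qquad |e_\mu|\le\zeta<\frac{1-\theta}{2n}.$$
The coefficients are nonnegative and have sum at most $1$. Those of the $u_\mu$ are at most $3/(4n)$. Convexity and $d^s_{ij}(0)=0$ give
$$d^s_{ij}(w(p_0))\le d^s_{ij}(p)+\frac3{4n}\sum_\mu d^s_{ij}(u_\mu).$$
Minimizing over $p$ and taking norms yields $\sigma\le\|\psi\|_*+3\sigma/4$. ■

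The next lemma limits how often the trajectory can leave such a region. It is an approximate form of the argument, due to Moreau [12], that a sequence whose distance to every point of a ball is nonincreasing has finite length.

Fix a stretch $I$ of level $a<\bar a$. Let $s_1\ge s_2$ be the values of $s(t)$ at its first and last times, and let $J_I$ be its number of epochs. Put
$$\sigma=\sigma_a,\qquad \mathcal K=\mathcal D(\sigma,s_1),\qquad N_I=|I|+2k,\qquad \Omega=J_I+\sigma\sqrt{J_IN_I}.$$

**Lemma 4:** Let $\mathcal Q\subset\mathcal B$ be a nonempty finite set whose points have coordinates in $[-\Lambda,\Lambda]$ in the basis of $\mathcal K$, where $\Lambda\ge1$. Then $f(t)=d(p(t),\mathcal Q)^2$ satisfies
$$\sum_{t,\,t+1\in I}\big(f(t+1)-f(t)\big)_+\lesssim\Lambda\Omega .$$

**Proof:** Define $\chi_u(t)=\gamma(t)'(u-p(t))$. Then
$$\|p(t)-\gamma(t)-u\|^2-\|p(t)-u\|^2=2\chi_u(t)+\|\gamma(t)\|^2. \tag{9}$$
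Fix $u\in\mathcal K$ and let $F(t)=\max_id^{s_1}_{ih_i(t)}(u)$. By Definition 1(a), each index occurs in $h_i$ at most $|I|/k_i+2$ times during $I$. Hence
$$\sum_{t\in I}F(t)^2\le mN_I\sigma^2.$$
Since $s(t)\le s_1$, (5) gives $\chi_u(t)\le\beta(t)(\beta(t)+F(t))$. By (6) and the Cauchy–Schwarz inequality,
$$\sum_{t\in I}(\chi_u(t))_+\lesssim\Omega.$$
Within an epoch, $p(t+1)=p(t)-\gamma(t)$, so the left side of (9) telescopes to a value at least $-4$. Thus $-\sum_{t\in I}\chi_u(t)\lesssim J_I$. Combining the last two bounds,
$$\sum_{t\in I}|\chi_u(t)|\lesssim\Omega,\qquad u\in\mathcal K. \tag{10}$$

Let $u_1,\dots,u_n$ be the basis of $\mathcal K$ and let $u_0=0$. Since $\chi_u$ is affine in $u$, every $w\in\mathcal Q$ satisfies
$$|\chi_w(t)|\le(1+n\Lambda)\sum_{\mu=0}^n|\chi_{u_\mu}(t)|.$$
If $t$ and $t+1$ are in the same epoch, choose $w\in\mathcal Q$ nearest to $p(t)$. Then (9) gives $f(t+1)-f(t)\le2\chi_w(t)+\beta(t)^2$. At a change of epoch, $f$ increases by at most $4$. Summing and using (6) and (10) completes the proof. ■

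These two lemmas allow Definition 1(b) to be applied to the actual trajectory.

**Proposition 4:** Let $U$ be the set of good times $t\in I$ with $a(t)=a$, and put $X=R_a^8J_I/\sigma^2$. For every $\omega\in(0,1]$,
$$|U|-\omega N_I\lesssim\omega^{-3}X+k\big(L+\log(2+T/k)\big).$$

**Proof:** Assume that $U$ is nonempty. By Lemma 2, we may apply Lemma 3 to $\mathcal D(\sigma,s_2)$ and the points $p(t)$, $t\in U$. Choose a class containing $p(t)$ for the largest number of these times. We obtain a set $V\subset U$ with $|U|\lesssim|V|$ such that
$$\mathcal Q=\{p(t):t\in V\},\qquad \psi_{ij}=\min_{p\in\mathcal Q}d^{s_2}_{ij}(p)$$
satisfy $\|\psi\|_*\ge\sigma/4$. For some agent $i$, the mean square of $\psi_{i1},\dots,\psi_{ik_i}$ is therefore at least $\sigma^2/16$. Scale these numbers down to obtain $\phi_j\in[0,\psi_{ij}]\subset[0,1]$ with mean square exactly $\sigma^2/16$.

Let $f(t)=d(p(t),\mathcal Q)^2$. By (5) and $s(t)\ge s_2$, every $t\in I$ satisfies
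$$\beta(t)\ge d^{s_2}_{ih_i(t)}(p(t))\ge\phi_{h_i(t)}-\sqrt{f(t)}. \tag{11}$$
For $0<\xi<1$, define
$$S_\xi=\{j:\phi_j^2>\xi\},\qquad \alpha_\xi=|S_\xi|/k_i,\qquad U_\xi=\{t\in I:4f(t)\le\xi\}\supset V.$$
Let $r_\xi$ be the number of maximal intervals in $U_\xi$. We will integrate (3) over $\xi\in(0,1)$, using three estimates.

First, $\int\alpha_\xi\,d\xi=\sigma^2/16$. Jensen's inequality and $\sigma\ge\sigma_0$ then give
$$\int\alpha_\xi\log(e/\alpha_\xi)\,d\xi\lesssim\sigma^2L,$$
where the integrand is zero if $\alpha_\xi=0$.

Second, if $t\in U_\xi$ and $h_i(t)\in S_\xi$, then (11) gives $4\beta(t)^2>\xi$. Hence
$$\int Z(S_\xi,U_\xi)\,d\xi\le4\sum_{t\in I}\beta(t)^2\lesssim J_I\le\sigma^2X.$$

Third, every maximal interval of $U_\xi$, except possibly the last, ends at a time $t$ with $4f(t)\le\xi<4f(t+1)$. Lemma 4 with $\Lambda=2nR_a^4$ gives
$$\int r_\xi\,d\xi\le1+4\sum_{t,\,t+1\in I}\big(f(t+1)-f(t)\big)_+\lesssim R_a^4\Omega\le\sigma^2\big(X+\sqrt{XN_I}\big).$$

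Now apply (3) to $S_\xi$ and $U_\xi$ whenever $S_\xi$ is nonempty, and integrate. The left side integrates to at least $\sigma^2|V|/16$. Use the Cauchy–Schwarz inequality for the square root, and note that $x\log(2+T/x)$ is increasing in $x$. After division by $\sigma^2$,
$$|U|\lesssim X+X^{1/2}N_I^{1/2}+X^{1/4}N_I^{3/4}+k\big(L+\log(2+T/k)\big).$$
Young's inequality for products finishes the proof. ■

**Proof of Theorem 1:** Sum Proposition 4 over all stretches of all levels $a<\bar a$, with $\omega=2^{-a-2}$ at level $a$. At each level, the lengths $|I|$ sum to $T$ and the numbers $J_I$ sum to $J$. The terms $\omega N_I$ therefore contribute at most $T/2+2kM$. Moreover,
$$\sum_a8^aR_a^8\sigma_a^{-2}\lesssim\frac1\lambda\sum_a8^aR_a^{-2}\lesssim\frac1\lambda .$$
Every good time is counted, and the number of other times is $\lesssim J$. Thus, for some $c_1$ depending only on $m$, $n$ and $l$,
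$$T\le c_1J/\lambda+c_1kM\big(L+\log(2+T/k)\big).$$
For $W=2c_1M$, we have $\log(2+T/k)\le\log(2+W)+T/(kW)$. The last term contributes $T/2$ to the right side, and $\log(2+W)\lesssim L$ by Lemma 2. Consequently,
$$T\lesssim J/\lambda+kML\lesssim\lambda^{-1}\log(e/\varepsilon)+kL^2. \tag{12}$$
This holds for every $T$ with $\rho(T)>\varepsilon\rho(1)$, which proves the theorem. ■

**Remark 1:** Since stretches are unions of epochs, we also have $M\lesssim J\log(1+L)$. For fixed $\varepsilon$, the first inequality in (12) therefore matches Theorem 2 within a factor of order $\log\log(1/\lambda)$.

### E. Lower Bounds

**Proof of Proposition 1:** Put $\varphi=\pi\sqrt{\lambda/2}\le\pi/4$. For every $i$, let $\mathcal C_{ij}$ be the line through the origin at angle $\theta_j=\varphi\cos(2\pi j/k)$. Let $\zeta$ be the mean of the unit vectors with angles $2\theta_j$. The mean squared distance from a unit vector to the lines is at least
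$$\frac{1-\|\zeta\|}2\ge\frac{1-\|\zeta\|^2}4=\frac1{2k^2}\sum_{j,j'}\sin^2(\theta_j-\theta_{j'})\ge\frac2{\pi^2k^2}\sum_{j,j'}(\theta_j-\theta_{j'})^2=\lambda .$$
Start all agents at the same unit vector on line $k$. Their states remain equal, and each step multiplies the norm by at least $\cos(2\pi\varphi/k)\ge\exp(-200\lambda/k^2)$. ■

**Proof of Theorem 2:** It suffices to treat $n=2$, since the components can be multiplied by $\mathbb R^{n-2}$. Let $\mathcal L_\pm$ be the lines through the origin at angles $\pm\varphi/2$, where $0<\varphi<\pi/2$. Then
$$d(x,\mathcal L_+)^2+d(x,\mathcal L_-)^2\ge(1-\cos\varphi)\|x\|^2 .$$
Both projections preserve the sector between the lines which contains $(1,0)$. On this sector they multiply the first coordinate by at least $\cos\varphi$. In both examples below, all agents start at $(1,0)$ and $\mathcal C=\{0\}$.

For the first example, take $\cos\varphi=1-m\lambda$. Let all components of agent $1$ equal $\mathcal L_+$, and let all other components equal $\mathcal L_-$. Assumption 2 holds, and $\rho(t)\ge(1-m\lambda)^{t-1}$ however the components are selected. Thus
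$$\tau(\varepsilon)\ge\frac{\log(1/\varepsilon)}{2m\lambda}. \tag{13}$$

For the second example, put
$$H=\Big\lfloor\frac{\log_2(1/(m\lambda))-12}6\Big\rfloor\ge1.$$
Then $H$ is comparable to $\log(1/\lambda)$, with constants depending on $m$. If $k<8H$, then $Hk$ is at most a constant times $1/\lambda$, and (13) proves the theorem. Assume that $k\ge8H$.

Divide the first $Hk$ steps into at most $16H^2$ blocks, each of length at most $k/(8H)$. At least $k/2$ indices occur at most $2H$ times in $h_1$ during these steps. Each of them shares a block with at most $k/4$ indices. Hence there are at least $(k/2)(k/4-1)\ge k^2/16$ ordered pairs of distinct such indices which share no block.

Give every block and every index an independent uniform sign. Let $S_\pm$ consist of the indices $j$ such that $j$ and all blocks in which it occurs have sign $\pm$. Each of the above pairs belongs to $S_+\times S_-$ with probability at least $2^{-4H-2}$. For some choice of signs, therefore, $|S_+||S_-|\ge2^{-4H-6}k^2$. Both sets then have at least $2^{-4H-6}k$ elements.

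Set $\mathcal C_{1j}=\mathcal L_\pm$ for $j\in S_\pm$, and let every other component of every agent be $\mathbb R^2$. Take $1-\cos\varphi=1/(64H^2)$. Assumption 2 holds because
$$\frac{2^{-4H-6}}{64H^2m}\ge\frac{2^{-6H-12}}m\ge\lambda .$$
During any one block, at most one of the two lines is used. Since the graph is complete, the mean of the states stays on the segment joining its position at the start of the block to its projection onto that line. After $Hk$ steps, its first coordinate is at least
$$\big(1-1/(64H^2)\big)^{16H^2}\ge3/4.$$
Thus $\tau(\varepsilon)>Hk$. The slower of the two examples proves the theorem. ■

**Proof of Proposition 3:** Put $H=1+\log k$ and $W=\min\{n-1,\lfloor k/(11H)\rfloor\}$. Divide the initial part of the schedule into windows $1,\dots,W$ of length $\lfloor k/4\rfloor$, and add an empty window $0$.

Set $w_1=0$. Given $w_\mu$, call an index *new* in window $w>w_\mu$ if it occurs there but not in windows $w_\mu,\dots,w-1$. Let $w_{\mu+1}$ be the first $w\le W$ containing at least $k/(4H(w-w_\mu))$ new indices, and let $M_\mu$ be their number. Stop if there is no such window. At most $W+1\le n$ numbers $w_\mu$ are defined.

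The *life* of coordinate $\mu$ consists of windows $w_\mu,\dots,w_{\mu+1}$. It extends through window $W$ for the last defined $w_\mu$, and it is empty for later coordinates. The number of distinct indices in any life is at most
$$\frac k4+\sum_{j=1}^W\frac k{4Hj}+\frac k4\le\frac{3k}4 .$$

Write $x^\mu$ for coordinate $\mu$ of $x$. Define component $j$, the same for all agents, by the following conditions:

(i) $x^\mu=0$ whenever $j$ does not occur in the life of $\mu$;

(ii) $x^\mu\sin\varphi\le x^{\mu+1}\cos\varphi$, with $\varphi=\pi r/(2M_\mu)$, whenever $j$ is the $r$th new index to appear in window $w_{\mu+1}$.

Every coordinate is set to zero by at least $k/4$ components. Hence $\mathcal C=\{0\}$ and Assumption 2 holds with $\lambda=1/4$.

Start all agents at the first unit vector. Their states remain equal. Suppose that, after window $w_\mu$, the state lies on the positive $\mu$th axis. It satisfies every component used before window $w_{\mu+1}$, or through window $W$ if $\mu$ is last, so it does not move.

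An index used in window $w_{\mu+1}$ occurs in the lives of both $\mu$ and $\mu+1$, and it is not new in window $w_{\mu+2}$. On the nonnegative quadrant of coordinates $\mu$ and $\mu+1$, its only possibly violated condition is therefore (ii) for $\mu$. The first occurrence of each new index turns the state by $\pi/(2M_\mu)$ within this quadrant, and all other steps leave it fixed. The state ends on the positive $(\mu+1)$st axis, with its norm multiplied by
$$\cos^{M_\mu}\frac{\pi}{2M_\mu}\ge1-\frac{\pi^2}{8M_\mu}.$$
Finally, $\sum_\mu1/M_\mu\le4HW/k\le4/11$. The norm after $W$ windows is thus at least $1-\pi^2/22>1/2$. ■

## VI. CONCLUDING REMARKS

For regular convex constraints, with the dimension and network parameters fixed, one schedule chosen in advance attains the randomized rate up to a constant after $O(\log^2(e/\lambda))$ sweeps. The guarantee holds even if the constraints and graphs are designed against that schedule. Three questions are not settled here: whether the necessary number of initial sweeps is of order $\log(1/\lambda)$ or larger, whether the constant can be polynomial in $n$, and whether well-mixed schedules have an efficient explicit construction.
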